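# Impropriety tests of complex random vectors under arbitrary alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized likelihood ratio test (GLRT) for impropriety is known to have a normal limit when the vector is proper and the ratio of the sample size $M$ to the dimension $N$ tends to a finite limit larger than 2. This paper removes both restrictions. For any nondegenerate complex Gaussian vector, the log-GLRT statistic is distributed as its null version plus an explicit independent term. This leads to a normal approximation with explicit mean and variance and with an error bound valid for all $M\ge2N$ and all alternatives. The bound has the exact order under the null hypothesis. The impropriety coefficients are also shown to be close in total variation to the canonical correlations of a real model. The power of the GLRT and the fluctuations of Roy's statistic in spiked models follow.

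## I. Introduction

A centered Gaussian vector $\mathbf z\in\mathbb C^N$ is *proper* if $\mathbb E[\mathbf z\mathbf z^T]=0$, and *improper* otherwise. Deciding between the two from $M$ observations is a common task in communications and array processing [2]. Tests that do not depend on the choice of basis are functions of the sample *impropriety coefficients* [3]. The main examples are the GLRT and Roy's largest root test. For fixed $N$, the large-sample behavior of the GLRT is studied in [4], [5].

Chatelain, Le Bihan and Manton [1] let $N$ grow with $M$. They identified the null law of the GLRT statistic as a Wilks lambda law. Their central limit theorem [1, Thm. 6] states that its logarithm is asymptotically normal if $\mathbf z$ is proper and $M/N\to\gamma\in(2,\infty)$. More accurate thresholds were obtained later [6], and error bounds for null Wilks laws are available [7].

These results concern the false alarm probability. The power depends on the non-null law, for which zonal polynomial expansions go back to Bertelsen [8], but for which we know of no high-dimensional approximation. A phase transition for Roy's test is stated in [1, Thm. 9]. Its proof, however, passes to real canonical correlation analysis (CCA) through an identity in law that is established only under the null hypothesis.

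The contributions of this paper are the following.

- An exact representation of the GLRT statistic under every alternative (Theorem 3).
- A central limit theorem with a Berry–Esseen bound that is uniform in $N$, in $M\ge 2N$ and in the population coefficients (Theorem 4). This is the main result. It yields a necessary and sufficient condition for asymptotic normality and a formula for the power.
- A comparison with real CCA under every alternative (Theorem 2). It supplies the missing step in the phase transition and gives the fluctuations on both sides of it.

Section II studies the joint law of the coefficients. Section III treats the two tests, and Section IV applies the results to the scenarios of [1]. Section V discusses related work on CCA, and Section VI concludes. The longer proofs are in the appendices.

## II. Impropriety coefficients

### A. Testing problem and invariant statistics

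Assume that the real and imaginary parts of $\mathbf z$ have a nonsingular joint covariance. Let the columns of $Z\in\mathbb C^{N\times M}$ be $M\ge2N$ independent copies of $\mathbf z$. The squared sample impropriety coefficients $r_1\ge\dots\ge r_N$ are the eigenvalues of
$$(ZZ^\dagger)^{-1}ZZ^T\;\overline{(ZZ^\dagger)^{-1}ZZ^T}.$$
They are unchanged when $Z$ is multiplied on the left by an invertible matrix. By [1, Lemma 1], we may therefore assume
$$\mathbb E[\mathbf z\mathbf z^\dagger]=I,\qquad \mathbb E[\mathbf z\mathbf z^T]=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad 1>\lambda_1\ge\dots\ge\lambda_N\ge0 .$$
The null hypothesis $H_0$ is $\Lambda=0$. Put $X=\Lambda^2$, $R=\operatorname{diag}(r_n)$ and
$$\tau=\sum_n\lambda_n^2,\qquad L=-\sum_n\ln(1-\lambda_n^2),\qquad v=-\ln\Big(1-\frac\tau M\Big),$$
$$b=\frac{N+1}2,\qquad \nu=\frac{M+1}2,\qquad a_n=\frac{M-N-n+1}2,\qquad d=M-2N .$$
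Note that $\tau/M\le v\le\ln2$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only.

Let $P_\Lambda$ be the law of $(r_1,\dots,r_N)$, and let $\mathbb E_0$ denote expectation under $H_0$. By [1, Prop. 2], $P_0$ is the eigenvalue law of the real matrix beta distribution $\mathcal B_N(b,\frac{M-N}2)$.

### B. Zonal polynomials

A partition $\kappa$ of $k=|\kappa|$ is identified with its diagram. For the box $\square$ in row $i$ and column $j$, set $e(\square)=2j-i-1$, and let $(a)_\kappa=\prod_{\square\in\kappa}(a+e(\square)/2)$. With $C_\kappa$ the zonal polynomials, and summing over partitions with at most $N$ rows,
$${}_2F_1(a,a';c;X)=\sum_\kappa\frac{(a)_\kappa(a')_\kappa}{(c)_\kappa}\frac{C_\kappa(X)}{k!},\qquad \|X\|<1 .$$
We use three identities from [9, Ch. 7]:
$$\sum_\kappa(a)_\kappa\frac{C_\kappa(X)}{k!}=\det(I-X)^{-a},\tag{1}$$
$${}_2F_1(a,a';c;X)=\det(I-X)^{c-a-a'}\,{}_2F_1(c-a,c-a';c;X),\tag{2}$$
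$$\mathbb E\,C_\kappa(U)=\frac{(a)_\kappa}{(a+a')_\kappa}C_\kappa(I)\quad\text{for }U\sim\mathcal B_N(a,a').\tag{3}$$

### C. Eigenvalue distribution under any alternative

Define
$$w_\kappa(a)=\det(I-X)^a\,(a)_\kappa\frac{C_\kappa(X)}{k!},\qquad q_\kappa(R)=\frac{(\nu)_\kappa}{(b)_\kappa}\frac{C_\kappa(R)}{C_\kappa(I)} .$$
By (1), $w(a)$ is a probability distribution on partitions when $a>(N-1)/2$. By (3), each $q_\kappa$ is a probability density with respect to $P_0$.

**Proposition 1 (Joint distribution).** *For every $\Lambda$,*
$$\frac{dP_\Lambda}{dP_0}=\sum_\kappa w_\kappa(M/2)\,q_\kappa .$$

*Proof.* See Appendix A. ∎

In view of [8], no novelty is claimed for this expansion. A proof is included because the exact parameters matter below.

### D. Comparison with real canonical correlations

Consider two centered, jointly Gaussian *real* vectors of dimensions $N$ and $N+1$, with canonical correlations $\lambda_1,\dots,\lambda_N$. Let $Q_\Lambda$ be the law of their squared sample canonical correlations, computed from $M+1$ observations. Constantine's formula [9, Thm. 11.3.2] states that $Q_0=P_0$ and
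$$\frac{dQ_\Lambda}{dP_0}=\sum_\kappa w_\kappa(\nu)\,q_\kappa .\tag{4}$$
The two models are thus mixtures of the same densities.

**Theorem 2 (Reduction to real CCA).** *Let $M\ge\max(2N,4)$. For every $\Lambda$ and every event $\mathcal A$,*
$$|P_\Lambda(\mathcal A)-Q_\Lambda(\mathcal A)|\le\sqrt{\frac{\tau}{2M}},\qquad P_\Lambda(\mathcal A)\le\sqrt{2\,Q_\Lambda(\mathcal A)} .$$

*Proof.* Let $\chi^2=\int(dP_\Lambda/dQ_\Lambda)^2dQ_\Lambda-1$. The Cauchy–Schwarz inequality and (2) give
$$1+\chi^2\le\sum_\kappa\frac{w_\kappa(M/2)^2}{w_\kappa(\nu)}=\det(I-X)^{M-\nu}\,{}_2F_1(\tfrac M2,\tfrac M2;\nu;X)={}_2F_1(\tfrac12,\tfrac12;\nu;X).$$
Only one-row partitions contribute to the last series, since $(\frac12)_\kappa=0$ otherwise.

Let $g$ be standard normal in $\mathbb R^{M+1}$, and let $Y=\sum_{n\le N}\lambda_n^2g_n^2/\|g\|^2$. By (1) with $a=\frac12$, the $k$th moment of $\frac12\sum_n\lambda_n^2g_n^2$ is $(\frac12)_kC_{(k)}(X)$. As $Y$ is independent of $\|g\|$, we get $\mathbb EY^k=(\frac12)_kC_{(k)}(X)/(\nu)_k$. The series therefore equals $\mathbb E(1-Y)^{-1/2}$, and
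$$\chi^2\le\frac12\mathbb E\frac Y{1-Y}\le\frac12\mathbb E\frac{\sum_{n\le N}\lambda_n^2g_n^2}{\sum_{n>N}g_n^2}=\frac\tau{2(M-N-1)}\le\frac{2\tau}M\le1 .$$
Finally, $|P_\Lambda(\mathcal A)-Q_\Lambda(\mathcal A)|\le\frac12\sqrt{\chi^2}$ and $P_\Lambda(\mathcal A)^2\le(1+\chi^2)Q_\Lambda(\mathcal A)$. ∎

Hence every limit in probability for the real model holds for the impropriety coefficients, whatever the alternative. Every limit in distribution carries over as well when $\tau=o(M)$. Section V shows that this condition is sharp.

## III. Testing for impropriety

### A. GLRT

#### 1) Exact distribution

The GLRT rejects $H_0$ for large values of $T'=-\ln T$, where $T=\prod_n(1-r_n)$. By [1, Thm. 5], the null law of $T'$ is that of
$$T_0'=-\sum_{n=1}^N\ln u_n,\qquad u_n\sim\mathcal B(a_n,b)\ \text{independent}.$$

**Theorem 3 (Exact non-null law).** *Let $\kappa$ be a random partition with law $w(M/2)$, and let the $E_\square$ be standard exponential variables. Take $\kappa$, the $E_\square$ and $T_0'$ all independent. Then, for every $\Lambda$,*
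$$T'\overset d=T_0'+D,\qquad D=\sum_{\square\in\kappa}\frac{2E_\square}{M+1+e(\square)} .$$
*Moreover, for $\operatorname{Re}h>-3/2$,*
$$\mathbb E\,e^{-h(D-L)}={}_2F_1(h,h+\tfrac12;\nu+h;X).\tag{5}$$

*Proof.* For $h\ge0$, weighting $P_0$ by $T^h$ raises the second beta parameter by $h$. So (3) gives
$$\mathbb E_0[T^hq_\kappa]=\mathbb E_0[T^h]\,\frac{(\nu)_\kappa}{(\nu+h)_\kappa}.$$
The last ratio equals $\mathbb E[e^{-hD}\mid\kappa]$. Summing over $\kappa$ with Proposition 1 identifies the Laplace transform of $T'$.

All the rates $\nu+e(\square)/2$ are at least $3/2$. For $\operatorname{Re}h>-3/2$ we therefore have
$$\mathbb Ee^{-hD}=\det(I-X)^{M/2}\,{}_2F_1(\tfrac M2,\nu;\nu+h;X),$$
and (2) turns this into (5). ∎

#### 2) Normal approximation

With $\psi$ the digamma function, the mean and variance of $T_0'$ are
$$m_0=\sum_n[\psi(a_n+b)-\psi(a_n)],\qquad s_0^2=\sum_n[\psi'(a_n)-\psi'(a_n+b)] .$$
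Let $\Phi$ be the standard normal distribution function.

**Theorem 4 (Central limit theorem under any alternative).** *Set*
$$m=m_0+L-v,\qquad s^2=s_0^2+4v,\qquad \Delta=\frac1{(M-2N+1)\,s\,(1+s^2)} .$$
*There is an absolute constant $C$ such that, for all $N\ge1$, all $M\ge2N$ and all $\Lambda$,*
$$\sup_x\Big|\Pr\Big(\frac{T'-m}s\le x\Big)-\Phi(x)\Big|\le C\Delta .$$
*Under $H_0$, the left-hand side is also at least $\Delta/C$.*

*Proof.* See Appendix C. ∎

We make three remarks, using the estimate $s_0^2\asymp\frac NM\ln(1+\frac N{d+1})$ from Appendix C.

- If $M/N$ stays away from 2, then $\Delta$ has order $(N^2+M\tau)^{-1/2}$. Taking $\Lambda=0$ and $M/N\to\gamma>2$ recovers [1, Thm. 6], with the exact rate $1/N$.
- If $M<3N$, then $\Delta\lesssim(\ln(1+N))^{-3/2}$. In particular, the theorem covers the smallest admissible sample size $M=2N$.
- The approximation depends on the alternative only through $L$ and $\tau$. Any number of the $\lambda_n$ may be nonzero, and they may approach 1 at any speed.

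#### 3) Adjusted Bartlett approximation

The next result extends the approximation of [1, Cor. 7] to all alternatives. Let $f=N(N+1)$, and let $\chi^2_f(\mu)$ be a noncentral chi-squared variable with mean $f+\mu$.

**Corollary 5.** *As $M\to\infty$, the Kolmogorov distance between*
$$\frac{T'-m}s\qquad\text{and}\qquad\frac{\chi^2_f(M\tau)-f-M\tau}{\sqrt{2f+4M\tau}}$$
*tends to zero, uniformly in $N\le M/2$ and in $\Lambda$. Along any sequence with $M\to\infty$, $(T'-m)/s$ converges to $\mathcal N(0,1)$ if and only if $N^2+M\tau\to\infty$.*

*Proof.* By passing to subsequences, it suffices to treat two cases. If $N^2+M\tau\to\infty$, then $\Delta\to0$ by the remarks above, and both variables tend to $\mathcal N(0,1)$.

Otherwise we may assume that $N$ is constant and $M\tau\to\mu<\infty$. Then $MT_0'$ tends in law to $\chi^2_f$. By (1),
$$\mathbb E\,t^{|\kappa|}=\prod_n\Big(\frac{1-\lambda_n^2}{1-t\lambda_n^2}\Big)^{M/2}\to e^{\mu(t-1)/2},$$
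so $|\kappa|$ is asymptotically Poisson with mean $\mu/2$. Given $\kappa$, the variable $MD$ tends in law to $\chi^2_{2|\kappa|}$. Thus $MT'$ tends in law to $\chi^2_f(\mu)$. Also $Mm\to f+\mu$ and $M^2s^2\to2f+4\mu$. The two variables therefore have the same limit law, which is continuous and not normal. ∎

#### 4) Power

Fix $\alpha\in(0,1)$ and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Corollary 6 (Power of the GLRT).** *The test that rejects when $T'>m_0+z_\alpha s_0$ has power*
$$\Phi\Big(\frac{L-v-z_\alpha s_0}{s}\Big)+O(\Delta).$$
*As $N\to\infty$, this equals $\Phi(L/s_0-z_\alpha)+o(1)$, uniformly in $M\ge2N$ and in $\Lambda$.*

*Proof.* The first formula is Theorem 4, and $\Delta\to0$ uniformly as $N\to\infty$. Let $\ell=L/s_0$. Jensen's inequality gives $v\le L/M$. Since $s_0\gtrsim N/M$, we get $0\le s^2/s_0^2-1\lesssim\ell/N$. If $\ell$ stays bounded, the argument of $\Phi$ is $\ell-z_\alpha+o(1)$. If $\ell\to\infty$, the argument is eventually $\gtrsim\ell/\sqrt{1+\ell/N}$, which tends to infinity. ∎

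### B. Roy's test and the spiked impropriety model

Suppose that finitely many $\lambda_n$ are nonzero, that they are fixed, and that $M/N\to\gamma\in(2,\infty)$. Put
$$\rho_c=\frac1{\gamma-1},\qquad r_+=\frac{4(\gamma-1)}{\gamma^2},\qquad \bar\rho(\rho)=\frac{((\gamma-1)\rho+1)^2}{\gamma^2\rho},$$
$$\sigma^2(\rho)=\frac{4(\gamma-1)(1-\rho)^2\,((\gamma-1)\rho+1)^2\,((\gamma-1)\rho-1)}{\gamma^4\rho^2}.$$
In the centerings of 2) and 3) below, $\gamma$ is replaced by $M/N$.

**Corollary 7 (Phase transition and fluctuations).** *Fix $n$.*

1. *In probability, $r_n\to\bar\rho(\lambda_n^2)$ if $\lambda_n^2>\rho_c$, and $r_n\to r_+$ otherwise.*
2. *If $\lambda_n^2>\rho_c$ and $\lambda_n$ is simple, then $\sqrt M\,(r_n-\bar\rho(\lambda_n^2))$ tends in law to $\mathcal N(0,\sigma^2(\lambda_n^2))$.*
3. *If exactly $n_0\ge0$ of the $\lambda_j^2$ exceed $\rho_c$ and none equals $\rho_c$, then*
$$\frac{M^{2/3}(r_{n_0+1}-r_+)}{(4r_+(1-r_+)^2)^{1/3}}$$
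*tends in law to the Tracy–Widom distribution $\mathcal{TW}_1$.*

*Proof.* Bao, Hu, Pan and Zhou [10, Thms. 1.8, 1.10, 1.12] prove these three statements for finite-rank real Gaussian CCA. They take dimensions $p>q$ and $n'$ samples, with $y_1=p/n'$ and $y_2=q/n'$ tending to positive limits whose sum is less than 1. Write $\varpi=y_1y_2$ and $\vartheta=(1-y_1)(1-y_2)$. Their constants are:

- threshold $\sqrt{\varpi/\vartheta}$ and edge $d_+=(\sqrt{y_1(1-y_2)}+\sqrt{y_2(1-y_1)})^2$;
- outlier location $\rho(1-y_1+y_1/\rho)(1-y_2+y_2/\rho)$;
- outlier variance $2(1-\rho)^2(2\vartheta\rho+y_1+y_2-2\varpi)(\vartheta\rho^2-\varpi)/\rho^2$;
- Tracy–Widom scale $(d_+^2(1-d_+)^2/\sqrt{\varpi\vartheta})^{1/3}$.

Take $(p,q,n')=(N+1,N,M+1)$. Then $y_i=N/M+O(1/M)$, which gives the statements under $Q_\Lambda$. Since $\tau$ is bounded, Theorem 2 transfers them to $P_\Lambda$. ∎

## IV. Some impropriety test scenarios

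Let $M/N\to\gamma\in(2,\infty)$, so that $s_0^2\to s_\infty^2=2\ln\frac{(\gamma-1)^2}{\gamma(\gamma-2)}$. The results above give formulas for two power comparisons that [1] made by simulation.

*Equal coefficients.* If every $\lambda_n^2$ equals $\theta/N$, the power of the GLRT tends to $\Phi(\theta/s_\infty-z_\alpha)$.

*A single spike.* For fixed $\lambda_1>0$, the power of the GLRT tends to
$$\Phi\big(-\ln(1-\lambda_1^2)/s_\infty-z_\alpha\big),$$
which lies strictly between $\alpha$ and 1. By Corollary 7, the power of Roy's test at level $\alpha$ tends to $\alpha$ if $\lambda_1^2<\rho_c$, and to 1 if $\lambda_1^2>\rho_c$. So the GLRT is strictly better below the threshold and strictly worse above it.

## V. Relation with existing work on CCA

### Which real model to use

It is observed in [1] that real CCA with two dimensions equal to $N$ and $M$ samples gives the wrong centering for impropriety tests. Theorem 2 shows that adding one dimension and one sample repairs this whenever $\tau=o(M)$.

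That condition cannot be weakened. Suppose that $M/N\to\gamma\in(2,\infty)$ and $v\to v_\infty>0$. The proof of Theorem 3, applied to (4), gives $T'\overset d=T_0'+\tilde D$ under $Q_\Lambda$, with independent summands and
$$\mathbb Ee^{-h(\tilde D-L)}={}_2F_1(h,h;\nu+h;X).$$
By Lemma 8 below, $T'-m_0-L$ tends to $\mathcal N(0,s_\infty^2+4v_\infty)$ under $Q_\Lambda$. Under $P_\Lambda$ it tends to $\mathcal N(-v_\infty,s_\infty^2+4v_\infty)$. Hence the total variation distance does not vanish.

### Non-null limit theorems

Bodnar, Dette and Parolya [11] proved a non-null central limit theorem for real CCA. They assume proportional dimensions and correlations bounded away from 1, and express the mean and variance as contour integrals. By the previous paragraph, a limit theorem for the real model cannot by itself give Theorem 4.

Poincaré-type inequalities were applied to the power of high-dimensional covariance tests in [12], and the first case of our proof follows that idea. Sharp Berry–Esseen bounds for a different determinant, that of a sample correlation matrix, appear in [13].

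## VI. Concluding remarks

The law of the impropriety GLRT is now described for every Gaussian alternative and every admissible sample size. The independent decomposition of Theorem 3 is what reaches $M=2N$: the near-singularity of the sample covariance affects only $T_0'$, which is a sum of independent terms. The constant in Theorem 4 has not been optimized, and the matching lower bound is proved only under $H_0$. Non-Gaussian observations are not covered.

## Appendix A. Proof of Proposition 1

We use the Fischer decomposition of polynomials on complex symmetric $N\times N$ matrices [14, Ch. XI]. Let $(\pi(g)p)(B)=p(g^TBg)$ for $g\in GL_N(\mathbb C)$. For the Fischer inner product, $\pi(g)^*=\pi(g^\dagger)$.

The polynomials form an orthogonal sum of pairwise inequivalent irreducible $U(N)$-modules $\mathcal P_\kappa$, homogeneous of degree $k$ and stable under every $\pi(g)$. The module $\mathcal P_\kappa$ contains $\delta_\kappa=\prod_j\delta_j^{\kappa_j-\kappa_{j+1}}$, where $\delta_j$ is the $j$th leading principal minor. Its reproducing kernel $K_\kappa$ and its dimension satisfy
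$$\sum_\kappa K_\kappa(B,B')=e^{\operatorname{tr}B\bar B'},\qquad K_\kappa(B,B)=\frac{C_\kappa(B\bar B)}{k!},\qquad\dim\mathcal P_\kappa=\frac{(b)_\kappa C_\kappa(I)}{k!}.$$

Divide the $n$th coordinate of $\mathbf z$ by $\sqrt{1-\lambda_n^2}$, which does not change $R$. That coordinate then has density $\pi^{-1}\sqrt{1-\lambda_n^2}\exp(-|z|^2+\lambda_n\operatorname{Re}z^2)$. Put $p_\kappa=K_\kappa(\cdot,\Lambda)$. The likelihood ratio of $Z$ with respect to a standard complex Gaussian matrix is
$$\det(I-X)^{M/2}e^{\operatorname{Re}\operatorname{tr}\Lambda ZZ^T}=\det(I-X)^{M/2}\Big|\sum_\kappa2^{-k}p_\kappa(ZZ^T)\Big|^2 .\tag{6}$$
We need its conditional expectation given $R$ under $H_0$.

Under $H_0$ we may write $Z=V^{1/2}uQ$ with three independent factors. Here $V$ is complex Wishart with $M$ degrees of freedom, $u$ is Haar unitary, and $Q$ is uniform among $N\times M$ matrices with orthonormal rows. With $B=QQ^T$, the $r_n$ are the eigenvalues of $B\bar B$.

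For fixed $V$ and $Q$, the series in (6) converges uniformly in $u$. By Schur orthogonality, the average over $u$ of its squared modulus is
$$\sum_\kappa4^{-k}\,\langle\pi(\bar V)p_\kappa,p_\kappa\rangle\,\frac{K_\kappa(B,B)}{\dim\mathcal P_\kappa}.\tag{7}$$

The operator $\mathbb E\pi(\bar V)=\mathbb E\pi(V)$ commutes with $U(N)$, so it is a scalar on $\mathcal P_\kappa$. To find it, write $V=tt^\dagger$ with $t$ lower triangular and positive on the diagonal. The $t_{jj}^2$ are independent gamma variables with shapes $M-j+1$, and $\pi(t^\dagger)\delta_\kappa=\prod_jt_{jj}^{2\kappa_j}\,\delta_\kappa$. The scalar is therefore
$$\mathbb E\prod_jt_{jj}^{4\kappa_j}=\prod_j(M-j+1)_{2\kappa_j}=4^k(M/2)_\kappa(\nu)_\kappa .$$
Also $\|p_\kappa\|^2=C_\kappa(X)/k!$. Averaging the nonnegative series (7) over $V$ and multiplying by $\det(I-X)^{M/2}$ gives $\sum_\kappa w_\kappa(M/2)q_\kappa(R)$. ∎

## Appendix B. A uniform estimate for the hypergeometric function

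**Lemma 8.** *There are absolute constants $\varepsilon>0$ and $M_0$ with the following property. If $M\ge\max(2N,M_0)$, $\eta\in\{0,1\}$, $\operatorname{Re}h\ge-\frac12$ and $|h|^2\le\varepsilon M$, then*
$$\Big|{}_2F_1(h,h+\tfrac\eta2;\nu+h;X)-e^{vh(2h+\eta)}\Big|\lesssim|h|\,e^{6|h|^2}\frac\tau{M^2}.$$

*Proof.* Let $[x]_\kappa=\prod_\square(x+e(\square))$, and let $p_j$ denote the power sums. Write $C_\kappa/k!=2^kJ_\kappa/j_\kappa$, where $j_\kappa>0$ and $p_1^k$ has coefficient 1 in $J_\kappa$. We use these facts from [15, §VII.2].

- $J_\kappa$ has nonnegative coefficients in the monomial basis, and it vanishes at $X$ if $\kappa$ has more than $N$ rows.
- The coefficients of $J_\kappa$ in the power sum basis are bounded in modulus by those of $J_{(k)}$, which are positive.
- Setting every $p_j$ equal to $x$ sends $J_\kappa$ to $[x]_\kappa$.
- The Cauchy identity reads $\sum_\kappa J_\kappa\otimes J_\kappa/j_\kappa=\exp\sum_j(p_j\otimes p_j)/(2j)$.

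The last two facts give, as a sum over *all* partitions of $k$,
$$\sum_{|\kappa|=k}\frac{[x]_\kappa[y]_\kappa}{j_\kappa}=\frac{(xy/2)_k}{k!}.\tag{8}$$
This is the normalization of the $z$-measures [16].

Put $\omega_\kappa=[2h]_\kappa[2h+\eta]_\kappa/j_\kappa$ and $\xi_\kappa=J_\kappa(X)/[M+1+2h]_\kappa$, with $\xi_\kappa=0$ if $\kappa$ has more than $N$ rows. The hypergeometric function equals $\sum\omega_\kappa\xi_\kappa$. By (8), $e^{vh(2h+\eta)}=\sum\omega_\kappa(\tau/M)^k$. So we must bound
$$\sum_{k\ge1}\sum_{|\kappa|=k}|\omega_\kappa|\,|\xi_\kappa-(\tau/M)^k| .$$
Let $q=4|h|^2+1$. The Cauchy–Schwarz inequality and (8) with $y=\bar x$ give, for $k\ge1$,
$$\sum_{|\kappa|=k}|\omega_\kappa|\le\frac{\sqrt{(2|h|^2)_k\,(q)_k}}{k!}\le\sqrt2\,|h|\frac{(q)_k}{k!}.\tag{9}$$

*Terms with $k\le M/20$.* Since $0\le p_j(X)\le\tau$, the second and third facts give
$$|J_\kappa(X)-\tau^k|\le\prod_{j=0}^{k-1}(\tau+2j)-\tau^k\le2k(k-1)\,\tau\,(0.6M)^{k-2}.$$
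Take $\varepsilon\le10^{-4}$. Each factor of $[M+1+2h]_\kappa$ is then within $2k+2|h|\le0.12M$ of $M$. Therefore
$$|\xi_\kappa-(\tau/M)^k|\le\frac{2k^2\tau(0.6M)^{k-2}}{(0.88M)^k}+\frac{\tau^kk(2k+2|h|)}{(0.88M)^{k+1}}\lesssim(1+|h|)\Big(\frac34\Big)^k\frac\tau{M^2}.$$
By (9), these terms contribute $\lesssim|h|(1+|h|)4^q\tau/M^2$. This is within the claimed bound because $4\ln4<6$.

*Terms with $k>M/20$.* Let $\kappa$ have at most $N$ rows. Then $0\le J_\kappa(X)\le\|X\|^k[N]_\kappa\le\tau[N]_\kappa$ and $|[M+1+2h]_\kappa|\ge[M]_\kappa$. Reading the boxes row by row, the $(j+1)$th has $e\le2j$. Since $N\le M/2$,
$$|\xi_\kappa|\le\tau\prod_{j=0}^{k-1}\frac{N+2j}{M+2j}\le\tau\exp\Big(-\sum_{j=0}^{k-1}\frac{M/2}{M+2j}\Big)\le\tau\Big(1+\frac{2k}M\Big)^{-M/4}.$$
The same final bound holds for $(\tau/M)^k\le\tau2^{-k}$.

For $M\ge1/\varepsilon$ we have $q\le q':=5\varepsilon M$. Evaluating the series of $(1-x)^{-q'}$ at $x=k/(k+q')$ gives
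$$\frac{(q)_k}{k!}\le e^{q'}\Big(1+\frac k{q'}\Big)^{q'}\le\Big[\frac e{5\varepsilon}\Big(1+\frac{2k}M\Big)\Big]^{5\varepsilon M}.$$
As $1+2k/M\ge1.1$, this is at most $(1+2k/M)^{M/8}$ once $\varepsilon$ is small enough. By (9), these terms contribute
$$\lesssim|h|\,\tau\sum_{k>M/20}(1+2k/M)^{-M/8}\lesssim|h|\,\tau/M^2$$
for $M\ge M_0$. ∎

Apply Cauchy's estimates on the circle $|h|=\frac12$ to (5) and Lemma 8. For large $M$, they give $\mathbb E(D-L)=-v+O(\tau/M^2)$ and $\mathbb E(D-L)^2=v^2+4v+O(\tau/M^2)$. By Theorem 3,
$$|\mathbb ET'-m|+|\operatorname{var}T'-s^2|\lesssim\tau/M^2\le s^2/M .\tag{10}$$

## Appendix C. Proof of Theorem 4

### 1) The null part

The variable $T_0'$ is infinitely divisible, with no Gaussian part and with Lévy density
$$\sum_n\frac{e^{-a_nx}(1-e^{-bx})}{x(1-e^{-x})},\qquad x>0 .$$
For $p=2,3,4$, its $p$th cumulant is $c_p=\sum_n\int_{a_n}^{a_n+b}|\psi^{(p)}(x)|\,dx$. We have $|\psi^{(p)}(x)|\asymp x^{-p}$ for $x\ge\frac12$, and $a_n+b\asymp M$. Hence $c_p\asymp\frac NM\sum_{j=1}^N(d+j)^{1-p}$, and so
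$$s_0^2\asymp\frac NM\ln\Big(1+\frac N{d+1}\Big),\qquad c_3\asymp\frac{N^2}{M^2(d+1)},\qquad c_4\lesssim\frac{c_3}{d+1}.\tag{11}$$
Treating $d\ge N$ and $d<N$ separately gives $s_0^2/(1+s_0^2)\asymp N^2/M^2$ and $(d+1)s_0\gtrsim1$. Therefore
$$\beta:=\frac{c_3}{s_0^3}\asymp\frac1{(d+1)s_0(1+s_0^2)}\lesssim1,\qquad\frac{c_4}{s_0^4}\lesssim\beta .\tag{12}$$

For bounded $M$ we have $\Delta\gtrsim1$, and the upper bound is trivial. We may thus assume that $M$ exceeds any fixed absolute constant. Set $\delta=e^{-28}/4$.

### 2) Upper bound when $d\ge\delta N$

Here $d\asymp M$, $s^2\asymp(N^2+M\tau)/M^2\lesssim1$ and $\Delta\asymp1/(Ms)$.

We use Chatterjee's inequality [17, Thm. 2.2]. Let $G$ be standard Gaussian, and let $F$ be a $C^2$ function such that $F(G)$ has a finite fourth moment. Then the total variation distance from $F(G)$ to the normal law with the same mean and variance is at most
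$$2\sqrt5\,\frac{(\mathbb E\|\nabla F\|^4)^{1/4}\,(\mathbb E\|\nabla^2F\|_{\rm op}^4)^{1/4}}{\operatorname{var}F}.\tag{13}$$

Write $Z=AG$, where $G$ is a real $2N\times M$ standard Gaussian matrix and
$$A=\big[\,((I+\Lambda)/2)^{1/2},\ \ \mathrm i\,((I-\Lambda)/2)^{1/2}\,\big].$$
Then $AA^\dagger=I$ and $AA^T=\Lambda$. Put $W=GG^T$ and $V=ZZ^\dagger=AWA^\dagger$, so that $\|V^{-1}\|\le\|W^{-1}\|$. The Gram determinant of the rows of $Z$ and $\bar Z$ equals both $T(\det V)^2$ and $e^{-L}\det W$. Thus $T'=L+F(G)$ with
$$F=2\ln\det V-\ln\det W .$$

*Hessian.* The second derivative of $\ln\det ZZ^\dagger$ in a direction $H$ is
$$2\operatorname{tr}(V^{-1}HH^\dagger)-\|V^{-1/2}(ZH^\dagger+HZ^\dagger)V^{-1/2}\|_F^2 .$$
Since $\|V^{-1/2}Z\|\le1$, its modulus is at most $4\|V^{-1}\|\|H\|_F^2$. The same computation applies to $\ln\det W$. Hence $\|\nabla^2F\|_{\rm op}\le12\|W^{-1}\|$.

*Gradient.* The matrix $\Pi=W^{1/2}A^\dagger V^{-1}AW^{1/2}$ is an orthogonal projection of rank $N$ in $\mathbb C^{2N}$, and
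$$\nabla F=2W^{-1/2}(\Pi+\bar\Pi-I)W^{-1/2}G .$$
The rows of $W^{-1/2}G$ are orthonormal, and
$$\operatorname{tr}(\Pi+\bar\Pi-I)^2=2\operatorname{tr}\Pi\bar\Pi=2\|V^{-1/2}ZZ^T\bar V^{-1/2}\|_F^2 .$$
Hence $\|\nabla F\|^2\le8\|W^{-1}\|^3\|ZZ^T\|_F^2$.

*Moments.* By [18, Prop. A.3],
$$\Pr\big(\|W^{-1}\|^{1/2}>u\,e\sqrt M/(d+1)\big)\le u^{-(d+1)},\qquad u>0 .$$
So $\mathbb E\|W^{-1}\|^{12}\lesssim M^{-12}$. Next, $\|ZZ^T\|_F\le M\sqrt\tau+\|W-MI\|_F$. The entries of $W-MI$ have $L^8$ norm $\lesssim\sqrt M$, so $\mathbb E\|ZZ^T\|_F^8\lesssim(M^2\tau+N^2M)^4$. By the Cauchy–Schwarz inequality,
$$\mathbb E\|\nabla F\|^4\lesssim s^4,\qquad\mathbb E\|\nabla^2F\|_{\rm op}^4\lesssim M^{-4}.$$

The function $F$ is singular on a null set. To apply (13), replace $W$ by $W+tI$ and let $t\downarrow0$. The Hessian bound is unchanged. The gradients converge almost surely and are dominated by a multiple of $\sqrt{N\|W^{-1}\|}$, and the functions converge in $L^2$. So (13) holds for $F$.

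By (10), $\operatorname{var}F\asymp s^2$, and (13) is $\lesssim1/(Ms)$. Again by (10), replacing the exact mean and variance by $m$ and $s^2$ costs $\lesssim(s+1)/M\lesssim1/(Ms)$.

### 3) Upper bound when $d<\delta N$

Here $N\asymp M$ and $s\asymp s_0\gtrsim1$. By (11) and (12), $\Delta\asymp\beta\gtrsim1/M$.

Let $\varphi_0$ and $\varphi_D$ be the characteristic functions of $T_0'$ and $D$. Let $g_0$ and $g_D$ be those of $\mathcal N(m_0,s_0^2)$ and $\mathcal N(L-v,4v)$. We need three estimates.

First, (5) and Lemma 8 at $h=-\mathrm it$ give
$$|\varphi_D(t)-g_D(t)|\lesssim|t|\,e^{6t^2}/M\tag{14}$$
for $t^2\le\varepsilon M$. For larger $|t|$, (14) holds because its left side is at most 2.

Second, we claim that
$$|\varphi_0(t)|\le e^{-7t^2}\qquad\text{for }|t|\le\delta N .\tag{15}$$
Let $u(x)=\ln(1+t^2/x^2)$, a decreasing function of $x>0$. The product formula for the gamma function gives
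$$-2\ln|\varphi_0(t)|=\sum_n\sum_{k\ge0}[u(a_n+k)-u(a_n+b+k)]\ge\sum_n\sum_{0\le k<\lfloor b\rfloor}u(a_n+k).$$
For $1\le i\le N$, the value $(d+i)/2$ occurs at least $i/2$ times among these numbers $a_n+k$. For $i\ge3\delta N\ge d+2|t|$, we have $(d+i)^2+4t^2\le4i^2$. Using $\ln(1+x)\ge x/(1+x)$ and $\delta N\ge1$,
$$-\ln|\varphi_0(t)|\ge t^2\sum_{i=1}^N\frac i{(d+i)^2+4t^2}\ge\frac{t^2}4\sum_{3\delta N\le i\le N}\frac1i\ge\frac{t^2}4\ln\frac1{4\delta}=7t^2 .$$

Third, the Lévy–Khintchine formula gives $\varphi_0=g_0e^\zeta$ with $|\zeta|\le c_3|t|^3/6$. Hence
$$|\varphi_0(t)-g_0(t)|\le c_3|t|^3e^{-s_0^2t^2/3}\qquad\text{for }|t|\le s_0^2/c_3 .\tag{16}$$

By Theorem 3, $T'$ has characteristic function $\varphi_0\varphi_D$, and
$$|\varphi_0\varphi_D-g_0g_D|\le|\varphi_0||\varphi_D-g_D|+|\varphi_0-g_0| .$$
Apply Esseen's smoothing inequality [19, §XVI.3] with $U=\min(\delta N,s_0^2/c_3)$. By (14)–(16), the Kolmogorov distance is
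$$\lesssim\int_{-U}^U\frac{|\varphi_0\varphi_D-g_0g_D|}{|t|}\,dt+\frac1{sU}\lesssim\frac1M+\beta\lesssim\Delta .$$

### 4) Lower bound under $H_0$

Let $N\ge1$ and $M\ge2N$ be arbitrary. Under $H_0$, (12) gives $\Delta\asymp\beta$.

Let $Y=(T_0'-m_0)/s_0$, with characteristic function $\varphi$ and Lévy measure $\mu$. Then $\varphi=|\varphi|e^{-\mathrm i\theta}$, where
$$|\varphi(t)|\ge e^{-t^2/2},\qquad\theta(t)=\int(tx-\sin tx)\,\mu(dx).$$
For $y\ge0$ we have $y^3/6-y^4/24\le y-\sin y\le y^3/6$. By (12), there is an absolute $t_0\in(0,1)$ such that $\beta t^3/12\le\theta(t)\le1$ on $(0,t_0)$. On that interval, $-\operatorname{Im}\varphi(t)\gtrsim\beta t^3$.

Fix a smooth, nonnegative, nonzero function $\phi$ with compact support in $(0,t_0)$, and put $H(x)=\int\phi(t)\sin(tx)\,dt$. Then $|\mathbb EH(Y)|\gtrsim\beta$. Since $H$ is an odd Schwartz function, it has mean zero under $\mathcal N(0,1)$. Integration by parts gives
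$$|\mathbb EH(Y)|\le\|H'\|_1\sup_x|\Pr(Y\le x)-\Phi(x)| ,$$
which proves the lower bound. ∎
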